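# THE TRADE-OFF BETWEEN STORAGE AND EQUATIONS IN SOLVING RANDOM LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

An ABS method with a compressed Abaffian finds $n$ unknowns while storing about $n^2/4$ numbers. We ask how much storage can be saved when surplus equations are available. Suppose that $m$ uniformly random equations with a common, uniformly random solution in $\mathbb F_q^n$ are read once each, where $6n\le m\le q^n$, and put $\Delta=n-\log_q m$. We prove that the least storage with which any method finds the solution with probability at least $2/3$ is $\Theta(n+\Delta^2)$ field elements. For $q=2$, the previous lower bound over essentially this range was $\Omega(n+\Delta^3/n)$. For ABS-type methods, which maintain an affine subspace containing the solution, the least storage is $\Delta^2/4+O(n+\Delta\log n)$. Over the reals, we show that smooth methods reading $\ell<n$ generic equations at a time need exactly $\lfloor (n-\ell+2)^2/4\rfloor$ numbers, even if any finite number of steps is allowed.

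## 1. INTRODUCTION

The methods of Abaffy, Broyden and Spedicato [1] solve a system

$$a_t^Tx=b_t,\qquad t=1,\dots,m, \tag{1.1}$$

in $n$ unknowns without returning to an equation once it has been used. All that they retain is an iterate and a matrix, the Abaffian. Suitable parameters reduce these to about $n^2/4$ numbers [13]. Amini, Mahdavi-Amiri and Peyghami [3] showed how to take two equations in each step while still compressing the Abaffian. This suggests asking how far such compression can go, for any method at all.

The question becomes difficult when $m$ is much larger than $n$. A method can then wait for convenient equations, discard what it knows, or try many guesses. For random equations over $\mathbb F_2$ this is the parity learning problem of Steinhardt, Valiant and Wager [14]. Raz [10] proved that, for each $c<1/20$, storage $cn^2$ forces $m\ge2^{\varepsilon n}$ for some $\varepsilon>0$; see also [7, 11]. He also observed that discarding equations reduces the storage of elimination. His construction needs about $\Delta^2/4$ bits for its matrix, where throughout

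$$\Delta=n-\log_q m .$$

The best lower bound known to us over the whole range of $m$ is $\Omega(n+\Delta^3/n)$, proved for $q=2$ in [8]. That paper leaves open, for example, whether $O(n)$ bits suffice when $\Delta=n^{3/5}$.

We close this gap. Our main result, Theorem 2, says that an arbitrary method which stores $s$ elements of $\mathbb F_q$, and reads $m$ uniformly random equations once each, finds a uniformly random solution with probability at most

$$m\,q^{-n+\sqrt{20s}+O(\sqrt n)} .$$

The essential feature is that $m$ occurs to the first power. It follows that discarding equations and compressing the Abaffian is optimal up to a constant factor for all $6n\le m\le q^n$.

Section 2 describes the model and the upper bound. In Section 3 we prove the main result. Section 4 finds the leading constant for ABS-type methods over finite fields, and Section 5 finds the exact storage for smooth methods over the reals. The bounds are compared in Section 6.

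## 2. BOUNDED STORAGE AND THE COMPRESSED ABAFFIAN

In Sections 2–4 we take $F=\mathbb F_q$, $n\ge2$ and $m\geq 1$. The vectors $x,a_1,\dots,a_m$ are independent and uniform in $F^n$, and $b_t=a_t^Tx$.

A *method with storage $s$* has at most $q^s$ possible states at each time. Its initial state $v_0$ is fixed. The state $v_t$ is drawn from a distribution depending only on $t,v_{t-1},a_t,b_t$, and the output is a function of $v_m$. The method succeeds if the output is $x$. Computation within a step is unrestricted.

A method is *of ABS type* if its state at time $t$ determines an affine subspace $S_t\subseteq F^n$, with $S_0=F^n$ and

$$S_t\supseteq S_{t-1}\cap\{y: a_t^Ty=b_t\}. \tag{2.1}$$

Thus $x\in S_t$ always, and such a method succeeds if $S_m$ is a single point. In the usual ABS notation, $S_t$ is the iterate plus the range of the transposed Abaffian. Any encoding of $S_t$ is allowed, and the inclusion (2.1) may be strict. These are the affine branching programs of [10].

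**REMARK 1.** A method taking two equations in each step, as in [3], fits the model if it holds the first until the second arrives. This costs $n+1$ further field elements.

We recall the compression. Apply the basic ABS method in $d$ unknowns, starting from the zero iterate and the identity Abaffian, and take the Broyden and Abaffy parameters to be the unit vector of a nonzero pivot. After $i$ independent equations, the iterate is supported on the $i$ pivot positions. The nonzero rows of the Abaffian form, up to a column permutation, a matrix

$$(\,Y\ \ I_{d-i}\,),\qquad Y\text{ of size }(d-i)\times i. \tag{2.2}$$

The following is Raz's construction [10, Section 1.1] in this language.

**ALGORITHM 1.** (Assume that $1\le d\le n$.)

1. Divide the unknowns into consecutive groups of size $d$, the last possibly smaller. Begin with the first group.
2. Read an equation. If it involves an unknown of a later group, discard it. Otherwise substitute the unknowns of the earlier groups.
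3. If the resulting equation is independent of those accepted for the current group, update the iterate and (2.2).
4. When the current group is determined, pass to the next. Return to step 2 until no group remains.

**THEOREM 1.** *Algorithm 1 is of ABS type and has storage at most $d^2/4+2n$. If $m\ge 6nq^{n-d}$, it succeeds with probability at least $2/3$.*

PROOF: The equations retained at each time define $S_t$. The matrix $Y$ has at most $d^2/4$ entries. The iterate and the finished unknowns take $n$ elements, and marking the pivot positions takes $n$ more. Each equation raises the rank with probability at least $q^{d-n}/2$. Hence at most $2nq^{n-d}$ equations are needed on average, and Markov's inequality applies. ∎

## 3. A LOWER BOUND FOR ARBITRARY METHODS

We first describe the idea. We compare the method with a run in which the right hand sides are pure noise. We shall show that, outside a rare event, no state is much more likely in the true run than in the noisy one.

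As in [7, 11], we stop a run when a likelihood becomes too large, and we estimate a high moment of a likelihood averaged over a set. This leaves a number of exceptional solutions proportional to the elapsed time. Adding these over all $m$ times would pay the factor $m$ twice, which is useless once $m>q^{n/2}$. We therefore divide the past into intervals of geometrically decreasing scales. The key step, Lemma 3, shows that the exceptional solutions belonging to one interval change very little afterwards. A chaining argument of Rademacher–Menshov type then lets us pay for them essentially once.

We may assume $s\le n^2$, since otherwise the bound to be proved is trivial. Set

$$h=\lceil\sqrt n\,\rceil,\qquad B=q^h,\qquad N=\bigl\lceil\sqrt{5(s+n)}\,\bigr\rceil,\qquad \alpha=1-1/N,$$

$$\Lambda=5^h q^{1+(s+n)/N},\qquad M=\lceil N^2q^N\Lambda\rceil .$$

We shall prove that

$$\Pr(\text{success})\le 28\,h^4B^2M\Lambda^4\,mq^{-n}. \tag{3.1}$$

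This is trivial unless $mM\le q^n$, which we now assume. In particular, $m<B^h$.

Let $P_x$ be the law of a run with solution $x$. Let $P_*$ be the law of a run in which the pairs $(a_t,b_t)$ are independent and uniform in $F^n\times F$. Under each law the states form a Markov chain. One step of $P_x$ is one step of $P_*$ weighted by

$$q\cdot\mathbf 1\{a_t^Tx=b_t\}. \tag{3.2}$$

Conditioning on $v_r=u$ will mean starting the method in state $u$ at time $r$. We write

$$\Pi_{r,t}(u,v)=P_*(v_t=v\mid v_r=u).$$

For $0\le t\le m$, put $t[i]=B^i\lfloor t/B^i\rfloor$, so that

$$0=t[h]\le t[h-1]\le\dots\le t[0]=t .$$

We define *alarms* by induction on time. An alarm of level $i$ at time $t$, where $1\le i\le h$, is a condition on $(x,v_{t[i]},v_t)$. Suppose that the alarms before time $t$ have been defined, and let

$$K^i_t(u,v;x)=P_x\bigl(v_t=v,\text{ no alarm of level}\le i\text{ at times }t[i],\dots,t-1\ \big|\ v_{t[i]}=u\bigr).$$

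The alarms mentioned here involve no state before time $t[i]$. With $r=t[i]$ and $r'=t[i-1]$, define, when $\Pi_{r,t}(u,v)>0$,

$$g^i_t(u,v;x)=\sum_y K^i_{r'}(u,y;x)\left(\frac{\Pi_{r',t}(y,v)}{\Pi_{r,t}(u,v)}\right)^{\alpha}. \tag{3.3}$$

An alarm of level $i$ occurs at time $t$ in either of two cases:

* (a) $\Pi_{r,t}(v_r,v_t)<q^{-s-n}$;
* (b) case (a) does not hold, and $g^i_t(v_r,v_t;x)>5$.

**LEMMA 1.** *For all $i,t,u,v,x$ we have $K^i_t(u,v;x)\le\Lambda\,\Pi_{t[i],t}(u,v)$.*

PROOF: Define $\bar K^i_t$ like $K^i_t$, but excluding alarms of level at most $i$ at time $t$ as well. Let $\bar K^0_t$ be the identity matrix. We claim that

$$\bar K^i_t(u,v;x)\le 5^i\,\Pi_{t[i],t}(u,v)^\alpha. \tag{3.4}$$

This is clear for $i=0$. Let $i\ge1$. If $(x,u,v)$ gives an alarm of level $i$ at time $t$, the left side is zero. Otherwise, the Markov property at $r'=t[i-1]$ and induction on $i$ give

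$$\bar K^i_t(u,v;x)\le\sum_yK^i_{r'}(u,y;x)\,\bar K^{i-1}_t(y,v;x)\le5^{i-1}g^i_t(u,v;x)\,\Pi_{t[i],t}(u,v)^\alpha .$$

Since $g^i_t\le 5$, this proves (3.4).

By (a), $\bar K^i_t$ vanishes wherever $\Pi_{t[i],t}<q^{-s-n}$. Hence $\bar K^i_t\le(\Lambda/q)\Pi_{t[i],t}$. If $t=t[i]$, then $K^i_t$ is the identity. Otherwise it is $\bar K^i_{t-1}$ followed by one step of $P_x$, and by (3.2) this step costs at most a factor $q$. ∎

By a *window* we mean a level $i$ together with a multiple $r'$ of $B^{i-1}$ in $[0,m]$. Fix a window, and put

$$r=r'[i],\qquad J=\{t\le m: t[i-1]=r'\},\qquad R=M\min(B^i,m).$$

Note that $R\le q^n$ and $r'-r\le R/M$. Fix also a state $u$, and let $E$ denote expectation under $P_*(\,\cdot\mid v_r=u)$. For $t\in J$, consider the random functions

$$g_t(x)=g^i_t(u,v_t;x),\qquad G_t(x)=\max\{g_t(x)-4,\,0\}.$$

Let $\pi(y)=\Pi_{r,r'}(u,y)$. For states $y$ with $\pi(y)>0$, put

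$$f(y,x)=\frac{K^i_{r'}(u,y;x)}{\pi(y)},\qquad \rho_t(y)=\frac{\Pi_{r',t}(y,v_t)}{\Pi_{r,t}(u,v_t)} .$$

Then $0\le f\le\Lambda$ by Lemma 1, and

$$g_t(x)=\sum_y\pi(y)f(y,x)\rho_t(y)^\alpha,\qquad \sum_y\pi(y)\rho_t(y)=1. \tag{3.5}$$

**LEMMA 2.** *For every $t\in J$ and every possible value of $v_t$, fewer than $R$ points $x$ have $G_t(x)>0$, and $\sum_xG_t(x)\le4R$.*

PROOF: Fix any $X\subseteq F^n$ with $|X|=R$. For $r\le p\le r'$, let

$$f_p(x)=\frac{K^i_p(u,v_p;x)}{\Pi_{r,p}(u,v_p)},\qquad z_p=\frac1R\sum_{x\in X}f_p(x).$$

Then $z_r=1$ and $f_p\le\Lambda$. Alarms only remove probability, so for $p>r$ the weight (3.2) gives $z_p\le E(z'\mid v_p)$, where

$$z'=\frac qR\sum_{x\in X}f_{p-1}(x)\,\mathbf 1\{a_p^Tx=b_p\}.$$

Under $P_*$, the values $a_p^Tx-b_p$ for distinct $x$ are uniform and pairwise independent. Given $v_{p-1}$, the variable $z'$ therefore has mean $z_{p-1}$ and variance

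$$\frac{q-1}{R^2}\sum_{x\in X}f_{p-1}(x)^2\le\frac{q\Lambda z_{p-1}}R .$$

Also $0\le z'\le qz_{p-1}$. Taylor's formula now yields

$$E\bigl((1+z')^N\mid v_{p-1}\bigr)\le(1+z_{p-1})^N+N^2\bigl(q(1+z_{p-1})\bigr)^{N-2}\,\frac{q\Lambda z_{p-1}}R\le\Bigl(1+\frac MR\Bigr)(1+z_{p-1})^N .$$

By Jensen's inequality, $E(1+z_p)^N\le E(1+z')^N$. There are at most $R/M$ steps, so $Ez_{r'}^N\le e\,2^N$.

Hölder's inequality applied to (3.5) gives, for every value of $v_t$,

$$\frac1R\sum_{x\in X}g_t(x)\le\bigl(Ez_{r'}^N\bigr)^{1/N}\Bigl(\sum_y\pi(y)\rho_t(y)\Bigr)^\alpha\le2e^{1/N}<4 .$$

Since $X$ was arbitrary, fewer than $R$ points have $g_t(x)>4$. Choosing $X$ to contain all of them proves the second assertion. ∎

The exceptional points of Lemma 2 could conceivably be different at every time in $J$. The next lemma rules this out, with a bound independent of the number of times considered.

**LEMMA 3.** *There is a nonincreasing sequence of numbers $\Psi_t\in[0,12R\Lambda]$, $t\in J$, such that for all $t\le t'$ in $J$,*

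$$E\sum_x\bigl(G_{t'}(x)-G_t(x)\bigr)^2\le\Psi_t-\Psi_{t'} .$$

PROOF: Bayes' formula and the identity $\Pi_{r',t'}=\Pi_{r',t}\Pi_{t,t'}$ give

$$E(\rho_t(y)\mid v_{t'})=\rho_{t'}(y).$$

As $\rho\mapsto\rho^\alpha$ is concave,

$$\delta(y)=\rho_{t'}(y)^\alpha-E(\rho_t(y)^\alpha\mid v_{t'})\ge0 .$$

Let $\mu_t=\sum_y\pi(y)\rho_t(y)^\alpha$, which lies in $[0,1]$, and let $D=\sum_y\pi(y)\delta(y)$. Then $D\ge0$ and $ED=E\mu_{t'}-E\mu_t$. By (3.5),

$$g_{t'}(x)-E(g_t(x)\mid v_{t'})\le\Lambda D\qquad\text{for every }x. \tag{3.6}$$

We also have, pointwise,

$$(G_{t'}-G_t)^2=G_t^2-G_{t'}^2+2G_{t'}(G_{t'}-G_t)\le G_t^2-G_{t'}^2+2G_{t'}(g_{t'}-g_t).$$

Sum over $x$ and take expectations. The function $G_{t'}$ is determined by $v_{t'}$, so by (3.6) and Lemma 2 the last term contributes at most $8R\Lambda\,ED$. The required inequality therefore holds with

$$\Psi_t=E\sum_xG_t(x)^2+8R\Lambda\,(1-E\mu_t).$$

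It shows in particular that $\Psi_t$ is nonincreasing. Finally $G_t\le g_t\le\Lambda$, so Lemma 2 gives $0\le\Psi_t\le12R\Lambda$. ∎

We can now prove the main result.

**THEOREM 2.** *There is an absolute constant $C$ such that, in the model of Section 2, every method with storage $s$ which reads $m$ equations succeeds with probability at most*

$$m\,q^{-n+\sqrt{20s}+C\sqrt n}.$$

PROOF: We bound the probability of an alarm by examining the first time at which one occurs. All probabilities are averaged over the uniform $x$, which under $P_*$ is independent of the run.

*Alarms of kind (a).* These require $t\ge1$. Fix $i$ and $t$, and let $r=t[i]$. Under $P_x$, the probability that $v_r=u$, $v_t=v$ and no alarm precedes $t$ is at most

$$K^h_r(v_0,u;x)\,K^i_t(u,v;x)\le\Lambda^2\,\Pi_{0,r}(v_0,u)\,\Pi_{r,t}(u,v).$$

There are at most $q^s$ states $v$. Summing over the pairs satisfying (a) gives at most $\Lambda^2q^{-n}$. So alarms of this kind contribute at most $h\Lambda^2mq^{-n}$.

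*Alarms of kind (b).* Fix a window, with $i,r,r',J,R$ as above. Call $(t,t')\in J^2$ a *link* if, for some $1\le j<i$, the time $t'$ is a multiple of $B^{j-1}$ and $t=t'[j]$.

Suppose that the first alarm time is $\tau\in J$, and that an alarm of level $i$ and kind (b) occurs then. Taking $u=v_r$, we have $G_\tau(x)>1$. Consider the chain

$$r'=\tau[i-1]\le\dots\le\tau[0]=\tau .$$

Either $G_{r'}(x)>0$, with no alarm before $r'$, or some link satisfies $G_{t'}(x)-G_t(x)>1/h$, with no alarm before $t'$.

For a link, the probability under $P_x$ that $(v_r,v_t,v_{t'})=(u,v,w)$ and no alarm precedes $t'$ is at most

$$K^h_r(v_0,u;x)\,K^i_t(u,v;x)\,K^j_{t'}(v,w;x)\le\Lambda^3P_*(v_r=u,\ v_t=v,\ v_{t'}=w).$$

The same comparison holds for the pair $(v_r,v_{r'})$. We may therefore estimate both alternatives under $P_*$, at the cost of a factor $\Lambda^3$.

Under $P_*$, given $v_r=u$, Lemma 2 shows that $G_{r'}(x)>0$ has probability at most $Rq^{-n}$. By Lemma 3 and Markov's inequality, an increase of more than $1/h$ along $(t,t')$ has probability at most $h^2q^{-n}(\Psi_t-\Psi_{t'})$. Each unit interval of time lies within at most $hB$ links, so

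$$\sum_{\text{links}}(\Psi_t-\Psi_{t'})\le12hBR\Lambda .$$

The window thus contributes at most $13h^3B\Lambda^4Rq^{-n}$.

The sum of $R$ over the windows of level $i$ is at most

$$(m/B^{i-1}+1)\,M\min(B^i,m)\le2BMm .$$

Summing over the $h$ levels, alarms of kind (b) contribute at most $26h^4B^2M\Lambda^4mq^{-n}$.

*No alarm.* Under $P_*$ the output equals $x$ with probability $q^{-n}$. By Lemma 1, the probability of success without an alarm is at most $\Lambda q^{-n}$.

Adding the three contributions proves (3.1). Since $q\ge2$ and $s\le n^2$,

$$\log_q\bigl(28h^4B^2M\Lambda^4\bigr)\le N+\frac{5(s+n)}N+O(\sqrt n)\le\sqrt{20s}+O(\sqrt n),$$

with absolute implied constants. ∎

## 4. THE LEADING CONSTANT FOR ABS-TYPE METHODS

For ABS-type methods, $\sqrt{20s}$ can be replaced by $2\sqrt s$, which matches Algorithm 1. We use the polynomial method of Dvir [6], in a form close to its use for line percolation in [4]. Ore's subspace polynomials [9] make it applicable over small fields.

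**THEOREM 3.** *Let $k=\lceil\sqrt{s+n}\,\rceil$. An ABS-type method with storage $s$ which reads $m$ equations succeeds with probability at most $mkq^{2k-n}$.*

PROOF: We may assume $k\le n$ and $m\le q^n$. Let $V_t$ be the space of vectors $a$ for which $a^Ty$ is constant on $S_t$. Then $V_0=0$, and (2.1) gives

$$V_t\subseteq V_{t-1}+\langle a_t\rangle . \tag{4.1}$$

A successful run therefore has a first time at which $\dim V_t=k$. The family $\mathcal G$ of all $k$-dimensional spaces which can occur as some $V_t$ has at most $mq^s\le q^{k^2}$ members.

Identify $F^n$ with the field $\mathbb F_{q^n}$, inside an algebraic closure $\bar F$. For an $F$-subspace $V$, put

$$L(V)=\Bigl\{c\in\bar F^{\,k}:\ v^{q^k}+\sum_{i=0}^{k-1}c_iv^{q^i}=0\ \text{ for all }v\in V\Bigr\}.$$

The expression is $F$-linear in $v$, so it suffices to impose the conditions on a basis. If $\dim V=j\le k$, these $j$ conditions on $c$ have rank $j$, because a nonzero polynomial $\sum_{i<j}c_iX^{q^i}$ cannot have $q^j$ roots. Hence $L(V)$ is an affine subspace of codimension $j$. If $j>k$, counting roots shows that $L(V)$ is empty.

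Let $\dim V<k$. Each space $U=V+\langle a\rangle$ with $a\notin V$ gives a hyperplane $L(U)$ of $L(V)$. Distinct spaces $U,U'$ give distinct hyperplanes, since $L(U)\cap L(U')=L(U+U')$ is empty or has smaller dimension.

For $U\in\mathcal G$, the set $L(U)$ is a point. There are $(q^k+1)^k>|\mathcal G|$ monomials of degree at most $q^k$ in each of the $k$ variables. So some nonzero polynomial $Q$, of total degree at most $kq^k$, vanishes at all these points.

Call $V$ *trapped* if $Q$ vanishes on $L(V)$. The zero space is not trapped, and every member of $\mathcal G$ is. A subspace of an untrapped space is untrapped.

If $V$ is untrapped and $\dim V<k$, then $Q$ vanishes on at most $kq^k$ hyperplanes of $L(V)$. Hence at most $kq^k$ of the spaces $V+\langle a\rangle$ are trapped, and together they contain at most $kq^{2k}$ vectors. Now $a_t$ is uniform and independent of $V_{t-1}$. By (4.1), a step leads from an untrapped space of dimension less than $k$ to a trapped space with probability at most $kq^{2k-n}$. Every successful run contains such a step. ∎

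## 5. REAL SYSTEMS WITH SEVERAL EQUATIONS IN EACH STEP

We return to the real setting of [3]. Quadratic lower bounds on the number of bits needed for approximate solution appear in [5, 12]. Here we count real numbers and ask for an exact solution. Some regularity is necessary, since one real number can hold the digits of many.

Fix $1\le\ell<n$. In step $t$ the method reads $A_t\in\mathbb R^{\ell\times n}$ and $A_tx$, and forms

$$z_t=\varphi_t(z_{t-1},A_t,A_tx),\qquad t=1,\dots,T. \tag{5.1}$$

Here $z_0$ is constant, $z_t\in\mathbb R^s$ for $t<T$, and $z_T$ is the output. We write $A=(A_1,\dots,A_T)$. The method is *smooth* on an open set of data $(A,x)$ if every $z_t$ is a $C^2$ function there.

Bounding transmitted information by the rank of a differential goes back to Abelson [2]. The additional point below is that discarding old equations and reading new ones, however often, cannot lower the relevant rank.

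**THEOREM 4.** *Let $T$ be any positive integer and let $c\in\mathbb R^n$ be nonzero. If a method (5.1) is smooth and outputs $c^Tx$ on some nonempty open set of data, then*

$$s\ge\lfloor(n-\ell+2)^2/4\rfloor .$$

*Conversely, a method given by rational functions outputs the whole of $x$, for generic $A$, with this storage and $T=n-\ell+2$.*

PROOF: Put $p=n-\ell+1$, $k=\lfloor(p+1)/2\rfloor$ and $r=k+\ell-1$. Then $r<n$, and the asserted bound is $k(p+1-k)=k(n-r+1)$.

For the converse, eliminate the last $\ell-1$ unknowns within each block. This leaves one generic equation in $p$ unknowns. Apply (2.2) with the pivots in their natural order. After $i$ steps the matrix and the iterate occupy $i(p+1-i)\le k(p+1-k)$ numbers. After $p$ steps the first $p$ unknowns are known, and one more block gives the others.

For the lower bound, shrink the open set to a product of balls on which $Dz_t$, the partial differential $D_Az_t$, and the differential of $(z_{t-1},A_t,A_tx)$ have constant rank for every $t$. Define

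$$W_t=\{w\in\mathbb R^n: Dz_t(\dot A,w)=0\text{ for some }\dot A\},\qquad V_t=W_t^\perp .$$

Then $\dim V_t=\operatorname{rank}Dz_t-\operatorname{rank}D_Az_t$ is constant, and $V_t$ is a $C^1$ function of $(A_1,\dots,A_t,x)$. Also $V_0=0$ and $V_T=\langle c\rangle$.

Let $w\in W_{t-1}$ satisfy $A_tw=0$. A variation of $A_1,\dots,A_{t-1}$, together with the variation $w$ of $x$, then leaves $(z_{t-1},A_t,A_tx)$ fixed to first order. By the constant rank theorem it is tangent to a fibre of this map, and on that fibre $z_t$ is constant. So $w\in W_t$, which means that

$$V_t\subseteq V_{t-1}+\operatorname{range}(A_t^T). \tag{5.2}$$

The map $(A,x)\mapsto(z_t,x)$ also has constant rank. Locally its image is a manifold, and $W_t$ consists of the $w$ for which $(0,w)$ is tangent to that manifold. Hence $V_t$ is locally a function of $(z_t,x)$, and

$$\operatorname{rank}D_AV_t\le\operatorname{rank}D_Az_t\le s-\dim V_t\qquad(t<T). \tag{5.3}$$

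Now fix $x$. The differential $D_AV_t$ takes values in $\operatorname{Hom}(V_t,\mathbb R^n/V_t)$. Call $t$ *free* if, at some point $A$ and for some $r$-dimensional space $Z\supseteq V_t$, its reduction modulo $Z$ maps onto $\operatorname{Hom}(V_t,\mathbb R^n/Z)$. The time $0$ is free.

We claim that $t$ is free whenever $t-1$ is free and $\dim V_{t-1}<k$. Fix $A_1,\dots,A_{t-1}$ witnessing that $t-1$ is free. Surjectivity is the nonvanishing of some minor, so the suitable $Z$ are dense among the $r$-dimensional spaces containing $V_{t-1}$. Choose $A_t$ in its ball with rows independent modulo $V_{t-1}$. These rows and $V_{t-1}$ lie in some $r$-dimensional space. By perturbing that space and the rows slightly, we may assume that it is a suitable $Z$.

Let $U=V_{t-1}\oplus\operatorname{range}(A_t^T)$. The rows of $A_t$ vary freely without affecting $V_{t-1}$. Hence $D_AU$, reduced modulo $Z$, maps onto $\operatorname{Hom}(U,\mathbb R^n/Z)$. By (5.2), the reduction of $D_AV_t$ is obtained by restricting these homomorphisms to $V_t$. It is therefore onto, and the claim follows.

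The time $T$ is not free, because $V_T$ is constant and nonzero and $r<n$. So there is a first $t<T$ with $j=\dim V_t\ge k$, and this $t$ is free. By (5.3), $j(n-r)\le s-j$, whence $s\ge k(n-r+1)$. ∎

**REMARK 2.** A method using a bounded number of arithmetic operations, roots and comparisons has semialgebraic states. If it is correct on a set of positive measure, it is smooth and correct on an open set, so Theorem 4 applies. Taking two equations at a time thus lowers the optimal storage from $\lfloor(n+1)^2/4\rfloor$ to $\lfloor n^2/4\rfloor$ for $n\ge3$, and no further. One coordinate of $x$ requires as much storage as all of them.

## 6. COMPARISON OF THE BOUNDS

Return to the model of Section 2. Let $s^*$ be the least storage of a method which succeeds with probability at least $2/3$. Let $s^*_{\rm ABS}$ be the same quantity for ABS-type methods.

**COROLLARY 1.** *For $n\ge2$, every prime power $q$, and $6n\le m\le q^n$,*

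$$s^*=\Theta(n+\Delta^2),\qquad s^*_{\rm ABS}=\frac{\Delta^2}4+O(n+\Delta\log n),$$

*with absolute implied constants.*

PROOF: Theorem 1 with $d=\lceil\Delta+\log_q(6n)\rceil\le n$ gives both upper bounds.

A successful method has at least $2q^n/3$ possible outputs, so $s^*\ge n-1$. Theorem 2 gives $\sqrt{20s^*}\ge\Delta-C\sqrt n-1$. Together these give $s^*=\Omega(n+\Delta^2)$.

For an ABS-type method, let $k$ be as in Theorem 3. That theorem gives $2k\ge\Delta-\log_q(2n)$ when $k\le n$, and the inequality is trivial otherwise. Since $k\le\sqrt{s+n}+1$, the remaining lower bound follows. ∎

| Data | Methods | Least storage |
|---|---|---|
| Random, over $\mathbb F_q$, $6n\le m\le q^n$ | arbitrary | $\Theta(n+\Delta^2)$ |
| Random, over $\mathbb F_q$, $6n\le m\le q^n$ | ABS type | $\Delta^2/4+O(n+\Delta\log n)$ |
| Generic, real, $\ell<n$ equations per step, any number of steps | smooth | $\lfloor(n-\ell+2)^2/4\rfloor$ |

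Table 1: Storage required, in field elements.

For $q=2$ and $\Delta=n^{3/5}+O(1)$, the least storage is $\Theta(n^{6/5})$ bits, which answers the question of [8] in the negative. More generally, storage $O(n)$ forces $q^{n-O(\sqrt n)}$ equations.

We have not determined the leading constant for arbitrary methods over finite fields. When $\Delta/\sqrt n\to\infty$, our bounds place $s^*/\Delta^2$ between $1/20-o(1)$ and $1/4+o(1)$.
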